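# Pseudoconvexity characterizes convergence rates for critical point regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex regularizers, the source condition alone gives Tikhonov regularization the rate $\mathcal O(\delta)$ in the Bregman distance. The known rates for critical points with non-convex regularizers use a second assumption, which couples the regularizer to the forward operator. This paper determines the regularizers for which that assumption is never needed. For a coercive $C^2$ regularizer with Hessians of infinite rank, the source condition implies the rate for every linear operator if and only if the regularizer is pseudoconvex. In all other cases, critical points can converge arbitrarily slowly although the source condition holds. The characterization is false if $C^2$ is weakened to a Lipschitz gradient. For analytic network regularizers, we show that slow convergence also affects global minimizers, even under the discrepancy principle.

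## 1 Introduction

Many problems in imaging ask for a signal $x^\ddagger$ from data with $\|y^\delta-Ax^\ddagger\|\le\delta$, where $A\colon X\to Y$ is linear and has no stable inverse. Variational regularization uses the Tikhonov functional $\frac12\|A(\cdot)-y^\delta\|^2+\alpha R$. If $R$ is convex with gradient $G$, then the source condition

$$G(x^\ddagger)\in\operatorname{ran}(A^*)\tag{1.1}$$

gives the rate $\mathcal O(\delta)$ in the Bregman distance, whatever the operator $A$ is [1].

For non-convex regularizers, Obmann and Haltmeier replace minimizers by critical points [10]. In [11, Theorem 3.1] they obtain the rate $\mathcal O(\delta)$ in the absolute symmetric Bregman distance from (1.1) together with

$$\langle G(z),x^\ddagger-z\rangle\le c\,\|A(z-x^\ddagger)\|\tag{1.2}$$

for $z$ in a suitable set. For global and near minimizers, [7, Proposition 3.3] and [11, Theorem 4.1] instead add

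$$R(x^\ddagger)-R(z)\le c\,\|A(z-x^\ddagger)\|.\tag{1.3}$$

Inequality (1.2) is known to be automatic when $G$ is monotone or $A$ has closed range [11, 12]. The rates for non-convex minimizers in [5, 6] also supplement or replace (1.1), and the convergence theory of [14] gives no rates in $\delta$. The converse results in [11, 12] concern the necessity of (1.1), not that of the second assumption.

Regularizers are often trained once and then used with many operators. We therefore ask: *for which regularizers does (1.1) alone give the rate, for every $A$?* We are not aware of earlier work on this question.

For smooth regularizers in infinite dimensions, the answer is pseudoconvexity (Theorem 3.4). Sufficiency extends the convex case by a short argument. The main result is necessity: every other regularizer has a single point $x^\ddagger$ at which no rate at all follows from (1.1). The proof rests on a criterion that involves no operator (Theorem 3.3). For analytic networks we also treat global minimizers, with the operator prescribed in advance (Theorem 4.1).

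**Outline:** Section 2 fixes the setting. Section 3 proves the characterization and shows that none of its hypotheses can be dropped. Section 4 treats global minimizers, and Section 5 concludes.

## 2 Background

Throughout, $X$ and $Y$ are real Hilbert spaces and $A\colon X\to Y$ is bounded and linear. The regularizer $R\colon X\to\mathbb R$ is continuously Fréchet differentiable, and its gradient $G$ is bounded on bounded sets. In particular, $R$ is Lipschitz on bounded sets.

### 2.1 Notation

The Bregman distance and its symmetric version are

$$D(z,x)=R(z)-R(x)-\langle G(x),z-x\rangle,\qquad D^{\rm sym}(z,x)=\langle G(z)-G(x),z-x\rangle .$$

A *rate function* is a non-decreasing $\omega\colon(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. We write $\alpha_k\asymp\delta_k$ if $\alpha_k/\delta_k$ stays between two positive constants.

**Definition 2.1 (Pseudoconvexity [8]).** $R$ is pseudoconvex if $\langle G(x),z-x\rangle\ge0$ implies $R(z)\ge R(x)$.

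A pseudoconvex $R$ satisfies

$$R(p)\le R(z)\ \Longrightarrow\ \langle G(z),p-z\rangle\le0.\tag{2.1}$$

Otherwise $R$ would have an interior maximizer $q$ on $[z,p]$, with $R(q)>R(z)$ and $\langle G(q),z-q\rangle=0$.

### 2.2 Critical point regularization

We use the setting of [11, Theorem 3.1].

**Definition 2.2 (Sufficiency of the source condition).** A *critical sequence* for $(A,x^\ddagger)$ consists of positive numbers $\alpha_k\asymp\delta_k\to0$, data with $\|y_k-Ax^\ddagger\|\le\delta_k$, and points $x_k\rightharpoonup x^\ddagger$ with

$$A^*(Ax_k-y_k)+\alpha_kG(x_k)=0.\tag{2.2}$$

The source condition is *sufficient at $x^\ddagger$* if $|D^{\rm sym}(x_k,x^\ddagger)|=\mathcal O(\delta_k)$ for every $Y$, every $A$ satisfying (1.1), and every critical sequence.

The converse result uses the following assumptions.

**Condition A (Smooth regularizers).**

- (A1) $R$ is twice continuously Fréchet differentiable, with Hessian $H(x)$.
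- (A2) $R$ is coercive.
- (A3) $H(x)$ has infinite rank whenever $x$ is not a global minimizer of $R$.

### 2.3 Example

**Example 2.3.** Let $\dim X=\infty$.

1. If $C$ is convex and $f'>0$, then $f\circ C$ is pseudoconvex. For instance, $\log(1+\|x\|^2)$ is pseudoconvex, is not convex, and satisfies Condition A.

2. Consider the network regularizer
$$R(x)=\tfrac12\|x\|^2+\psi(Wx),\tag{2.3}$$
where $W\colon X\to\mathbb R^m$ is bounded and linear and $\psi\ge0$ is $C^2$. It satisfies Condition A. If $\psi\circ W$ is $L$-Lipschitz, then $G(x)$ is a relative subgradient in the sense of [10, 11], with tolerance $\phi=2L^2$.

   This $R$ is pseudoconvex only if it is convex (compare [4]). Indeed, let $\langle H(x)d,d\rangle<0$, and take a unit vector $e\in\ker W$ orthogonal to $x$ and $d$. Choose $\mu\neq0$ with $\langle H(x)d,d\rangle+\mu^2<0$, and put $s=-\langle G(x),d\rangle/\mu$. Then $x+se$ is a strict local maximizer of $R$ on the line with direction $d+\mu e$.

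## 3 Rates in the symmetric Bregman distance

For a critical sequence with $G(x^\ddagger)=A^*w$, write $h_k=x_k-x^\ddagger$ and $\varepsilon_k=\langle G(x_k),x^\ddagger-x_k\rangle$. Pairing (2.2) with $h_k$ gives

$$\alpha_k\varepsilon_k=\|Ah_k\|^2-\langle y_k-Ax^\ddagger,Ah_k\rangle,\qquad D^{\rm sym}(x_k,x^\ddagger)=-\varepsilon_k-\langle w,Ah_k\rangle.\tag{3.1}$$

Hence $\|Ah_k\|=\mathcal O(\delta_k)$ implies $|D^{\rm sym}(x_k,x^\ddagger)|=\mathcal O(\delta_k)$.

### 3.1 Error estimates

**Theorem 3.1 (Pseudoconvex case).** *Let $R$ be pseudoconvex and let (1.1) hold. Then (1.2) and (1.3) hold on every bounded set, and every critical sequence satisfies*

1. $\|Ax_k-y_k\|=\mathcal O(\delta_k)$,
2. $|D^{\rm sym}(x_k,x^\ddagger)|=\mathcal O(\delta_k)$.

*Proof.* Let $g=G(x^\ddagger)=A^*w$, and let $L$ bound $\|G\|$ on the closed ball of radius $r$ around $x^\ddagger$. For $z$ in this ball put
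$$t=\langle g,x^\ddagger-z\rangle\le\|w\|\,\|A(z-x^\ddagger)\|.$$
If $t\le0$, then $R(z)\ge R(x^\ddagger)$, and by (2.1) the left sides of (1.2) and (1.3) are non-positive.

Let $t>0$, and put $e=g/\|g\|^2$ and $\kappa=L\|e\|$. The point $z+te$ is the projection of $z$ onto $x^\ddagger+g^\perp$, so it lies in the ball. Pseudoconvexity gives
$$R(x^\ddagger)\le R(z+te)\le R(z)+\kappa t,$$
which proves (1.3).

Fix $s_0>0$ such that $R(x^\ddagger-se)\le R(x^\ddagger)-s/2$ for $0\le s\le s_0$. If $2\kappa t\le s_0$, then $p=x^\ddagger-2\kappa te$ satisfies $R(p)\le R(z)$. By (2.1),
$$\langle G(z),x^\ddagger-z\rangle\le2\kappa t\langle G(z),e\rangle\le2\kappa^2t.$$
If $2\kappa t>s_0$, the left side is at most $Lr\le(2\kappa Lr/s_0)\,t$. This proves (1.2).

Weakly convergent sequences are bounded. So (1.2) and (3.1) give $\|Ah_k\|\le\delta_k+c\alpha_k$, and both rates follow. ∎

### 3.2 An operator-free criterion

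**Definition 3.2 (Chains).** A *chain at $x$* is a sequence $z_k\rightharpoonup x$ with $z_0=x$ such that $\varepsilon_k:=\langle G(z_k),x-z_k\rangle>0$ for $k\ge1$ and

$$\lim_{k\to\infty}\frac{\langle G(z_j),x-z_k\rangle}{\varepsilon_k}=0\qquad\text{for every }j\ge0.$$

The chain is *exact* if $z_k\to x$ in norm and $\langle G(z_j),x-z_k\rangle=0$ for all $j<k$.

**Theorem 3.3 (Criterion).**

1. *The source condition is sufficient at $x^\ddagger$ if and only if there is no chain at $x^\ddagger$.*
2. *Suppose there is an exact chain at $x^\ddagger$, and let $\omega$ be a rate function. Then there are a Hilbert–Schmidt operator $A\colon X\to\ell^2$ satisfying (1.1) and a critical sequence with $\alpha_k=\delta_k$ and $x_k\to x^\ddagger$ in norm such that*
$$|D^{\rm sym}(x_k,x^\ddagger)|\ge\omega(\delta_k),\qquad\|x_k-x^\ddagger\|\ge\omega(\delta_k).\tag{3.2}$$

*Proof.* Suppose the rate fails for some $A$ satisfying (1.1) and some critical sequence. Then $\|Ah_k\|/\delta_k\to\infty$ along a subsequence. By (3.1), eventually $\alpha_k\varepsilon_k\ge\|Ah_k\|^2/2$ along it. Hence $\varepsilon_k>0$ and $\|Ah_k\|/\varepsilon_k\to0$. The vectors $G(x^\ddagger)$ and $G(x_j)$ lie in $\operatorname{ran}(A^*)$, so each of them has inner product $\mathcal O(\|Ah_k\|)=o(\varepsilon_k)$ with $h_k$. Thus we have found a chain.

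Conversely, let $(z_k)$ be a chain. We use a gliding hump construction. Put $g_k=G(z_k)$ and $h_k=z_k-x^\ddagger$, and let $M\ge1$ bound all their norms. Set $s_0=1$. We recursively choose $s_k>0$ and pass to a subsequence so that, with $\delta_k=s_k^2\varepsilon_k$,

$$s_k\le2^{-k-1}M^{-2}\min\{1,\delta_1,\dots,\delta_{k-1}\},\qquad\sum_{j<k}s_j|\langle g_j,h_k\rangle|\le\delta_k/2.\tag{3.3}$$

To do so, first fix $s_k$ and then take $z_k$ far enough out in the chain. Note that $\delta_k\to0$.

With $(e_j)_{j\ge0}$ the standard basis of $\ell^2$, define

$$Ax=\sum_{j\ge0}s_j\langle g_j,x\rangle e_j,\qquad y_k=Az_k+s_k\varepsilon_ke_k .$$

The operator $A$ is Hilbert–Schmidt and $A^*e_j=s_jg_j$. Therefore (1.1) holds, and $A^*(Az_k-y_k)=-\delta_kg_k$.

The $k$-th entry of $y_k-Ax^\ddagger$ is $s_k\langle g_k,h_k\rangle+s_k\varepsilon_k=0$. By (3.3), the earlier entries and the later entries each have absolute sum at most $\delta_k/2$. So $x_k=z_k$ is a critical sequence with $\alpha_k=\delta_k$. It violates the rate, because

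$$|D^{\rm sym}(z_k,x^\ddagger)|=|\varepsilon_k+\langle g_0,h_k\rangle|\ge(s_k^{-2}-\tfrac12)\,\delta_k .$$

For an exact chain the sum in (3.3) vanishes, so no subsequence is needed. We may then take $s_k$ so small that $\omega(\delta_k)\le\min\{\varepsilon_k,\|h_k\|\}$. Since $D^{\rm sym}(z_k,x^\ddagger)=-\varepsilon_k$, this gives (3.2). ∎

### 3.3 Converse result

**Theorem 3.4 (Characterization).** *Let Condition A hold. The source condition is sufficient at every $x^\ddagger\in X$ if and only if $R$ is pseudoconvex. If $R$ is not pseudoconvex, there is a point $x^\ddagger$ at which the conclusion of Theorem 3.3(2) holds for every rate function.*

By Theorems 3.1 and 3.3, it remains to prove that $R$ is pseudoconvex if it has no exact chain at any point. We assume Condition A in the rest of this subsection.

Call $(x,n)$ an *asymptotic pair* if

$$\langle G(x),n\rangle=\langle H(x)n,n\rangle=0\quad\text{and}\quad G(x),\ H(x)n\text{ are linearly independent}.$$

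Geometrically, $n$ is an asymptotic direction at a saddle point of the level set through $x$. We show that, in the absence of exact chains, the line $x+\mathbb Rn$ must stay in that level set, which contradicts coercivity.

Lemmas 3.6 and 3.7 are modelled on two classical facts. A saddle surface whose asymptotic tangents all have higher order contact is a quadric (Maschke, Pick and Berwald; see [9]). The tangent plane of a ruled surface turns projectively along a ruling (Chasles). We give direct proofs that use only two derivatives.

**Lemma 3.5 (Construction of chains).** *There is an exact chain at $x$ in each of the following cases.*

1. *$x$ is not a global minimizer, and $H(x)$ is negative semidefinite on $G(x)^\perp$.*
2. *$(x,n)$ is an asymptotic pair, and $u\langle G(x+un),n\rangle>0$ for some arbitrarily small $|u|$.*

*Proof.* In both cases $H(x)$ has infinite rank by (A3). We construct the points recursively. Given the span $F$ of $G(z_0),\dots,G(z_{k-1})$, we need a point $z_k\in x+F^\perp$, arbitrarily close to $x$, with $\langle G(z_k),x-z_k\rangle>0$.

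(1) The quadratic form of $H(x)$ cannot vanish on $F^\perp$. Otherwise $H(x)F^\perp\subseteq F$, and $H(x)$ would have finite rank. So there is $d\in F^\perp$ with $\langle H(x)d,d\rangle<0$. For small $s>0$, the point $z_k=x+sd$ satisfies
$$\langle G(z_k),x-z_k\rangle=-s^2\langle H(x)d,d\rangle+o(s^2)>0 .$$

(2) Replacing $n$ by $-n$ if necessary, assume that the given values of $u$ are positive. Put $a=H(x)n$. We maintain the additional properties

$$F\perp n,\qquad a\notin F,\tag{3.4}$$

which hold for $F=\mathbb RG(x)$.

Choose $b\in F^\perp$ with $\langle a,b\rangle=1$, and let $f(u,s)=R(x+un+sb)$. At the origin, $f_u=f_s=f_{uu}=0$ and $f_{us}=1$. The implicit function theorem gives $\sigma(u)=o(u)$ with $f_u(u,\sigma(u))=0$, and then $f_s(u,\sigma(u))=u+o(u)$.

Take a small $u>0$ with $f_u(u,0)>0$. Since $f_{us}>0$ near the origin, $\sigma(u)<0$. Thus $z^*=x+un+\sigma(u)b$ satisfies

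$$\langle G(z^*),n\rangle=0,\qquad\langle G(z^*),x-z^*\rangle=-\sigma(u)f_s(u,\sigma(u))>0.$$

We perturb $z^*$ in order to preserve (3.4). Because $\langle H(z^*)b,n\rangle\ne0$, the set
$$V=\{z\in x+F^\perp:\langle G(z),n\rangle=0\}$$
is, near $z^*$, a $C^1$ manifold of codimension $\dim F+1$.

Suppose $G$ mapped a neighbourhood of $z^*$ in $V$ into $F+\mathbb Ra$. Then $H(z^*)$ would map the tangent space of $V$ into $F+\mathbb Ra$, and so would have rank at most $2\dim F+2$. This is impossible for small $u$, because rank is lower semicontinuous and $H(x)$ has infinite rank.

Hence there is $z_k\in V$, arbitrarily close to $z^*$, with $G(z_k)\notin F+\mathbb Ra$. By continuity $\langle G(z_k),x-z_k\rangle>0$, and $F+\mathbb RG(z_k)$ again satisfies (3.4). ∎

**Lemma 3.6 (Level segments).** *Suppose $R$ has no exact chain. If $(x,n)$ is an asymptotic pair, then $R(x+tn)$ is constant for small $|t|$.*

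*Proof.* Choose $b\perp G(x)$ with $\langle H(x)n,b\rangle=1$. After subtracting a multiple of $n$ from $b$, we also have $\langle H(x)b,b\rangle=0$. For $|q|\le1$ put

$$n_q=n+qb,\qquad z=x+pb+tn_q,\qquad\Psi(t,p,q)=\langle G(z),n_q\rangle .$$

At $t=p=0$ we have $\Psi=0$, $\Psi_p=1$ and $\Psi_t=2q$. Moreover, $G(x)$ and $H(x)n_q$ are independent, since $G(x)\neq0$ is orthogonal to $b$ and $H(x)n_q$ is not.

By continuity there are $p_0,r>0$ such that the following hold for $|t|\le r$, $|p|\le p_0$ and $|q|\le1$:

- $G(z)$ and $H(z)n_q$ are independent;
- $\Psi_p>0$ and $\pm\Psi(t,\pm p_0,q)>0$;
- $\pm\Psi_t(t,p,\pm1)>0$.

So $\Psi(t,\cdot,q)$ has a unique zero $P(t,q)$, which is $C^1$ and satisfies $P(0,q)=0$. The function $P(\cdot,1)$ is strictly decreasing and $P(\cdot,-1)$ is strictly increasing. Hence we can fix $q$ with $P(-r,q)=P(r,q)$.

Suppose the maximum $p$ of $P(\cdot,q)$ on $[-r,r]$ exceeds this endpoint value, and let $t_0$ be its largest maximizer. Then $\Psi(\cdot,p,q)$ is non-negative, vanishes at the interior point $t_0$, and is positive for $t>t_0$. In particular $\Psi_t(t_0,p,q)=0$. So $(x+pb+t_0n_q,\,n_q)$ is an asymptotic pair to which Lemma 3.5(2) applies, a contradiction.

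If the minimum $p$ lies below the endpoint value, take the smallest minimizer $t_0$. Then $\Psi(\cdot,p,q)$ is non-positive, vanishes at $t_0$, and is negative for $t<t_0$. Lemma 3.5(2) applies again.

Thus $P(\cdot,q)\equiv0$, that is, $\Psi(\cdot,0,q)\equiv0$. This forces $2q=\Psi_t(0,0,q)=0$. Therefore $\langle G(x+tn),n\rangle=0$ for $|t|\le r$. ∎

**Lemma 3.7 (Absence of saddles).** *If $R$ has no exact chain, then it has no asymptotic pair.*

*Proof.* We first note a continuation property.

> (∗) Let $(z,v)$ be an asymptotic pair, and let $G(z+tv)$ and $H(z+tv)v$ be independent for all $t\in[0,\tau]$. Then $R$ is constant on $z+[0,\tau]v$.

Indeed, the set of $t\in[0,\tau]$ for which $(z+tv,v)$ is asymptotic is closed, and it is open by Lemma 3.6.

Suppose $(x,n)$ is asymptotic. Put $\gamma(t)=G(x+tn)$, so that $\gamma'(t)=H(x+tn)n$. By (∗) and coercivity, there is a first $T\in(0,\infty)$ at which $\gamma(T)$ and $\gamma'(T)$ are dependent. Let $E$ be the plane spanned by $\gamma(0)$ and $\gamma'(0)$.

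Consider the map
$$E\to\mathbb R^2,\qquad v\mapsto\bigl(\langle G(z),n+v\rangle,\ \langle H(z)(n+v),n+v\rangle\bigr).$$
It is polynomial in $v$, with coefficients continuous in $z$. At $z=x$ and $v=0$ it vanishes and has the invertible derivative $v\mapsto(\langle\gamma(0),v\rangle,2\langle\gamma'(0),v\rangle)$.

Fix $e\in E$. The implicit function theorem gives $v_\eta\in E$, with $v_\eta\to0$ as $\eta\downarrow0$, such that $(x+\eta e,\,n+v_\eta)$ is asymptotic. For fixed $t\in(0,T)$ and small $\eta$, property (∗) applies to this pair on $[0,t]$. Therefore

$$R(x+tn+\eta e+tv_\eta)-R(x+tn)=R(x+\eta e)-R(x).$$

Divide by $\eta+\|v_\eta\|$. Pass to a sequence along which $(\eta,v_\eta)/(\eta+\|v_\eta\|)$ converges to some $(\lambda,v)\ne0$. We obtain

$$\langle\gamma(t),\lambda e+tv\rangle=\lambda\langle\gamma(0),e\rangle\qquad(0<t<T).$$

If $\lambda=0$, then $v\in E$ is orthogonal to $\gamma(0)$ and $\gamma'(0)$, so $v=0$. This is impossible, so we may normalize to $\lambda=1$.

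Apply this to both vectors of a basis of $E$, and let $\beta$ be the orthogonal projection of $\gamma$ onto $E$. We get a linear map $N$ on $E$ with $(I+tN)\beta(t)=\beta(0)$. Differentiating gives $(I+tN)\beta'(t)=-N\beta(t)$. Both identities extend to $[0,T]$ by continuity. With $S=I+TN$ they yield

$$S^2\beta(T)=\beta(0)-T\beta'(0),\qquad S^2\beta'(T)=-N\beta(0)=\beta'(0).$$

The right sides are independent. Hence so are $\gamma(T)$ and $\gamma'(T)$, a contradiction. ∎

*Proof of Theorem 3.4.* Suppose $R$ has no exact chain. The passage from Step 1 to Step 2 below adapts the level curve argument behind the second order criteria in [2, 3, 13].

*Step 1: if $G(x)\ne0$, then $H(x)$ is positive semidefinite on $G(x)^\perp$.* By Lemma 3.5(1), the form of $H(x)$ takes a positive value on $G(x)^\perp$. If it also took a negative value there, it would be indefinite and non-degenerate on a plane in $G(x)^\perp$. That plane contains $n$ and $b$ with $\langle H(x)n,n\rangle=0$ and $\langle H(x)n,b\rangle\ne0$. Then $(x,n)$ is asymptotic, contrary to Lemma 3.7.

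*Step 2: on every segment, $R$ attains its maximum at an endpoint.* Call a segment $z+[0,1]d$ *bad* if this fails, and let $p$ be the last maximizer on it. We claim that $G(p)=0$.

Otherwise put $g=G(p)$, so that $g\perp d$. There is a $C^2$ function $\sigma$ near $0$ with $\sigma(0)=\sigma'(0)=0$ and $R(p+td+\sigma(t)g)=R(p)$. With $v=d+\sigma'g$, differentiation along this curve gives

$$\langle G,v\rangle=0,\qquad\langle Hv,v\rangle+\sigma''\langle G,g\rangle=0.$$

Step 1 implies $\sigma''\le0$, so $\sigma\le0$. Near $p$, the function $R$ increases in the direction $g$. Hence $R(p+td)\ge R(p)$ for small $t>0$, contrary to the choice of $p$. This proves the claim.

Now fix $b\in X$. For small $|s|$, the segment shifted by $sb$ is still bad. Let $\mu(s)$ be the maximum of $R$ on it, and let $p_s$ be the last maximizer. The function $\mu$ is Lipschitz, and $\mu(s')\ge R(p_s+(s'-s)b)$ with equality at $s'=s$. So wherever $\mu$ is differentiable, $\mu'(s)=\langle G(p_s),b\rangle=0$.

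Thus $\mu$ is constant, and $R(p+sb)\le R(p)$ for small $|s|$. Since $b$ was arbitrary, $H(p)$ is negative semidefinite. As $p$ is not a global minimizer, Lemma 3.5(1) gives an exact chain. Hence no segment is bad.

*Step 3: $R$ is pseudoconvex.* Let $R(z)<R(x)$. By Step 2, $R(x+td)\le R(x)$ for all $t\in[0,1]$ and all $d$ in an open neighbourhood $U$ of $z-x$. If $G(x)\neq0$, then $\langle G(x),\cdot\rangle\le0$ on $U$, which gives $\langle G(x),z-x\rangle<0$ as required.

If $G(x)=0$, then $\langle H(x)d,d\rangle\le0$ on $U$. Also $H(x)$ is positive semidefinite, since by Step 2 the point $x$ is not a strict local maximizer on any line. So $H(x)$ vanishes on $U$ and hence is zero, contrary to (A3). ∎

By Example 2.3, a smooth network regularizer (2.3) therefore gives the rate under (1.1) for all operators only if it is convex.

### 3.4 Sharpness

**Proposition 3.8 (Piecewise quadratic case).** *Let $X$ be covered by finitely many weakly closed sets, on each of which $G$ agrees with an affine map. Suppose the linear part of each of these maps is bounded, self-adjoint, and positive semidefinite on a subspace of finite codimension. Then the source condition is sufficient at every point.*

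*Proof.* Suppose there is a chain at $x$. After passing to a subsequence, the chain and its limit lie in one of the sets. Thus $G(z_k)=G(x)+Jh_k$, where $h_k=z_k-x$ and $J$ is the corresponding linear part.

The chain property gives $\langle Jh_k,h_k\rangle=-(1+o(1))\varepsilon_k$, and $\langle Jh_j,h_k\rangle=o(\varepsilon_k)$ for each fixed $j$. Since $(\varepsilon_k)$ is bounded, the vectors $v_k=h_k/\sqrt{\varepsilon_k}$ satisfy
$$\langle Jv_k,v_k\rangle\to-1,\qquad\langle Jv_j,v_k\rangle\to0\qquad(k\to\infty).$$
Hence $J$ is negative definite on subspaces of arbitrarily large dimension, a contradiction. The claim follows from Theorem 3.3. ∎

**Remark 3.9 (Necessity of Condition A).** Each of the following regularizers is not pseudoconvex, yet the source condition is sufficient at every point.

1. On $\ell^2$, take $R(x)=\frac12\|x\|^2+\psi(x_1)$, where $\psi(t)=2-t^2$ for $|t|\le1$ and $\psi(t)=\max\{2-|t|,0\}^2$ otherwise. Proposition 3.8 applies. This $R$ is coercive, its gradient is Lipschitz, and its Hessian exists and is invertible off four hyperplanes. So (A1) cannot be weakened to $C^{1,1}$. By Theorem 3.4, every sufficiently fine mollification of $\psi$ destroys the guarantee.

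2. On $\ell^2$, take $R(x)=\frac12\|x\|^2-x_1^2$. Proposition 3.8 applies, and only (A2) fails.

3. Take any coercive $C^2$ function on $\mathbb R^d$ that is not pseudoconvex, so that only (A3) fails. Along a chain, the $G(z_k)$ would be bounded linear combinations of finitely many $G(z_j)$, giving $\varepsilon_k=o(\varepsilon_k)$. So there is no chain. This is the situation of [11, Corollary 3.4].

## 4 Rates for global minimizers

In Theorem 3.4 the operator is built for the regularizer, and the slow critical points need not be minimizers. For analytic networks both limitations can be removed. We prescribe the operator and the network $\psi$, and choose only the orientation $W$ of the input layer.

**Theorem 4.1 (Slow global minimizers).** *Let $A$ be non-injective with non-closed range. Let $\psi\colon\mathbb R^m\to[0,\infty)$ be real analytic, with $\rho=\frac12|\cdot|^2+\psi$ not convex. For every rate function $\omega$ there are $x^\ddagger\in X$ and $W\colon X\to\mathbb R^m$ with $WW^*=I$ such that the regularizer (2.3) has the following properties.*

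1. *$x^\ddagger$ is the unique $R$-minimizing solution of $Ax=Ax^\ddagger$, and it satisfies (1.1).*
2. *Let $0<\delta_k\to0$ and $\|y_k-Ax^\ddagger\|\le\delta_k$, and let $x_k$ be a global minimizer of $\frac12\|A(\cdot)-y_k\|^2+\alpha_kR$ with $\alpha_k>0$. Assume either $\alpha_k\asymp\delta_k$, or the discrepancy principle $\tau_1\delta_k\le\|Ax_k-y_k\|\le\tau_2\delta_k$ with $1<\tau_1\le\tau_2$. Then for all large $k$,*
$$|D(x_k,x^\ddagger)|\ge\omega(\delta_k),\qquad\|x_k-x^\ddagger\|\ge\omega(\delta_k).$$

*Proof. Step 1: a degenerate minimum.* Choose $\xi$ and a unit vector $d$ such that $r(t)=\rho(\xi+td)$ has $r''(0)<0$. Since $r$ grows at least quadratically, $r(t)-\lambda t$ has a global minimizer for every $\lambda$. These minimizers tend to $\pm\infty$ as $\lambda\to\pm\infty$. So there are points $p<0<q$ at which the tangents to $r$ are global minorants.

Let $t_0$ minimize $r''$ on $[p,q]$, put $c=-r''(t_0)>0$, and define

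$$f(u)=r(t_0+u)-r(t_0)-r'(t_0)u+cu^2/2 .$$

Then $f(0)=f'(0)=f''(0)=0$, and $f$ is convex on $[p-t_0,q-t_0]$. A second zero in this interval would make $f$ vanish on a subinterval, which analyticity excludes. Outside the interval, $f$ lies strictly above its tangent at the nearer endpoint, and that tangent is non-negative there. Hence $f(u)>0$ for all $u\ne0$.

On $\mathbb R^m\times\mathbb R^2$ define $R_0(\zeta,s)=\rho(\zeta)+\frac12|s|^2$ and

$$x_0=\bigl(\xi+t_0d,\ -r'(t_0)/\sqrt c,\ 1\bigr),\qquad n=(d,\sqrt c,0).$$

Then $R_0(x_0+un)=R_0(x_0)+f(u)$. So $g=\nabla R_0(x_0)$ and $a=\nabla^2R_0(x_0)n$ are both orthogonal to $n$. Their last two coordinates show that they are independent. Let $a_\perp\ne0$ be the component of $a$ orthogonal to $g$.

*Step 2: the embedding.* For $j\geq1$ put $\theta_j=2^{-j/2}|a_\perp|$, and choose a strictly decreasing sequence $t_j\to0$ with

$$\omega(t_j)+\sqrt{t_j}\le\theta_j^{12}.\tag{4.1}$$

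Since its range is not closed, $A$ is not bounded below on any closed subspace of finite codimension in $(\ker A)^\perp$. Hence there is an orthonormal sequence $v_0,v_1,\dots$ in $(\ker A)^\perp$ with $v_0\in\operatorname{ran}(A^*)$ and $\|Av_j\|\le t_{j+1}^2$ for $j\ge1$.

The vectors $n,g,a_\perp$ are mutually orthogonal. So there is a linear isometry $U\colon\mathbb R^{m+2}\to X$ with

$$Un\in\ker A,\qquad U(n^\perp)\subseteq(\ker A)^\perp,\qquad Ug=|g|v_0,\qquad Ua_\perp=\sum_{j\ge1}\theta_jv_j .$$

Let $W$ consist of the first $m$ coordinates of $U^*$, and put $x^\ddagger=Ux_0$. Then $WW^*=I$, $G(x^\ddagger)=Ug\in\operatorname{ran}(A^*)$ and $H(x^\ddagger)Un=Ua$.

Every element of $\ker A$ has the form $uUn+h$ with $h\perp\operatorname{ran}U$, and

$$R(x^\ddagger+uUn+h)=R(x^\ddagger)+f(u)+\tfrac12\|h\|^2 .$$

This proves (1).

*Step 3: comparison points.* Put $z_j=x^\ddagger+\theta_j^4Un-\theta_j^6v_j$. The gradient $G(x^\ddagger)$ is orthogonal to $Un$ and $v_j$, while $\langle Ua,Un\rangle=0$ and $\langle Ua,v_j\rangle=\theta_j$. Taylor's formula gives, for large $j$,

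$$R(z_j)=R(x^\ddagger)-\theta_j^{11}+\mathcal O(\theta_j^{12}),\qquad\|A(z_j-x^\ddagger)\|\le t_{j+1}^2 .$$

For large $k$, choose $j=j(k)$ with $t_{j+1}<\delta_k\le t_j$. Then $j(k)\to\infty$ and $\|Az_j-y_k\|\le\delta_k+\delta_k^2$.

If $\alpha_k\asymp\delta_k$, comparing $x_k$ with $z_j$ gives $R(x_k)\le R(z_j)+\mathcal O(\delta_k)$. Comparing it with $x^\ddagger$ gives $\|A(x_k-x^\ddagger)\|=\mathcal O(\sqrt{\delta_k})$. Under the discrepancy principle, eventually $\|Az_j-y_k\|\le\|Ax_k-y_k\|$. So $R(x_k)\le R(z_j)$, and also $\|A(x_k-x^\ddagger)\|=\mathcal O(\delta_k)$.

In both cases, (4.1) and (1.1) yield

$$R(x^\ddagger)-R(x_k)\ge\theta_j^{11}-\mathcal O(\theta_j^{12}),\qquad|\langle G(x^\ddagger),x_k-x^\ddagger\rangle|=\mathcal O(\theta_j^{12}),\qquad\omega(\delta_k)\le\theta_j^{12}.$$

This proves the bound for $|D(x_k,x^\ddagger)|$. The sequence $(x_k)$ is bounded by coercivity, and $R$ is Lipschitz on bounded sets. So the first inequality also gives the bound for the norm. ∎

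**Remark 4.2 (Sharpness in the operator).** Both hypotheses on $A$ are needed. Let $x^\ddagger$ be an $R$-minimizing solution satisfying (1.1), and let $z=x^\ddagger+h$ range over a bounded set.

If $A$ has closed range, then $z$ lies within distance $C\|Ah\|$ of a solution, which gives (1.3). If $A$ is injective, then $\operatorname{ran}(A^*)$ is dense, so $\|Wh\|\le\eta\|h\|+C_\eta\|Ah\|$ for every $\eta>0$. Consequently
$$D(z,x^\ddagger)\ge\tfrac12\|h\|^2-C\|Wh\|^2\ge-C'\|Ah\|^2,$$
which again gives (1.3).

In both cases, global minimizers with $\alpha_k\asymp\delta_k$ satisfy $|D(x_k,x^\ddagger)|=\mathcal O(\delta_k)$ by [7, Proposition 3.3]. Thus, for analytic $\psi$, the source condition gives this rate for all $W$ with $WW^*=I$ exactly when $\rho$ is convex, $A$ is injective, or $A$ has closed range.

## 5 Conclusion

We have characterized the smooth regularizers for which critical point regularization inherits the classical rate from the source condition alone. Under Condition A they are exactly the pseudoconvex ones, and there is no intermediate case: either the rate $\mathcal O(\delta)$ holds for all operators, or no rate does. Assumptions such as (1.2) and (1.3), which couple the regularizer to the operator, are therefore unavoidable outside this class. For analytic networks, neither global minimization nor the discrepancy principle removes the obstruction.

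These are worst-case statements, and they do not say that slow convergence is typical. We have not determined whether (A3) can be replaced by the sole requirement $\dim X=\infty$. A geometric description of the regularizers without chains below $C^2$ smoothness also remains open.
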